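# Measuring multivariate differential expression from pairwise correlations in weakly coupled non-Gaussian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A gene is multivariate differentially expressed (MDE) if it depends on the class variable given some set of other genes. The Recursive Independence Test (RIT) finds these genes by pairwise tests, under assumptions that exclude XOR-like effects. It does not measure how strong the dependence is, which becomes the main question when nearly all genes are MDE.

**Results:** We study pairwise networks of hidden activities with strongly convex single-node potentials, where every node is measured informatively, either exactly or through a log-concave likelihood. The class contains binary and continuous non-Gaussian models, and it contains XOR-like effects. We define a score $\rho_j$ by a semidefinite program in the observed covariances alone. For each $\varepsilon>0$, if the interaction matrix has sufficiently small operator norm, the largest effect of gene $j$ over all conditioning sets and their values lies between $c\rho_j^{1+\varepsilon}$ and $\rho_j^{1-\varepsilon}$. Neither $c$ nor the norm threshold depends on the number of genes. The lower bound also holds on average over samples when the conditioning genes are chosen sequentially. For directly observed bilinear networks, we show that correlation paths identify the MDE genes at every coupling strength.

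**Conclusion:** In this weakly coupled class, pairwise correlations determine the strength of nonlinear conditional dependence up to a power close to one, without subset search.

## Background

Univariate tests miss genes that are informative only in combination with others. Nilsson et al. [1] therefore proposed to search for all genes that are relevant in the sense of Kohavi and John [2]. The definition involves exponentially many conditioning sets. Their main theorem reduces it to following paths of marginal dependence from the class variable, provided that the distribution is strictly positive and satisfies composition and weak transitivity (the PCWT class). Geiger and Heckerman [3] had earlier related relevance to connectedness for Gaussian and positive binary distributions.

Two difficulties remain. First, composition can fail even in small binary networks with weak pairwise interactions. Second, connectedness is a yes-or-no property. In the cancer data of [1] the dependence graph was highly connected. The authors ranked genes by the size of the correlations and called for a principled alternative.

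A natural measure is the largest contribution that a gene can make to predicting the class. Catav et al. [4] derive a measure of this type from axioms and approximate it by sampling subsets. Knaeble et al. [5] use branch and bound for the corresponding problem in linear regression. Outside the Gaussian case there is a further obstacle: conditional dependence is no longer a function of the correlations.

Work on weakly coupled random fields gives upper bounds on dependence [6–8], and structure learning gives lower bounds for neighbouring nodes [9]. A distant gene, however, is reached along many paths whose contributions may cancel. Here we prove upper and lower bounds that nearly match on the logarithmic scale, in every dimension. We know of no earlier estimate of this kind for non-Gaussian data.

## Theoretical background

Let $X_1,\dots,X_n$ be the measured genes and let $Y=X_0$ be the class variable, which may also be continuous. Gene $j$ is MDE if $X_j$ and $Y$ are dependent given $X_S$ for some $S\subseteq\{1,\dots,n\}\setminus\{j\}$.

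A *context* $\omega$ is an assignment $X_S=x_S$ of values to a set of genes. The *effect* of gene $j\notin S$ in this context is

$$\Delta_j(\omega)=\operatorname{Var}\big(\mathbb E[Y\mid X_j,\omega]\ \big|\ \omega\big)^{1/2}.$$

Its square is the reduction in optimal squared prediction error obtained by measuring $X_j$. For binary $Y$, it vanishes exactly when $X_j$ and $Y$ are independent given $\omega$.

A *strategy* reads genes other than $j$ in rounds, choosing each round from the values already seen, as a decision tree does. It ends in a random context. We define

$$\bar s_j=\sup_{\omega}\Delta_j(\omega),\qquad s_j=\sup_{\text{strategies}}\mathbb E\,\Delta_j(\omega).$$

Then $s_j\le\bar s_j$, and $s_j>0$ implies that gene $j$ is MDE. An upper bound on $\bar s_j$ covers every conditioning set. A lower bound on $s_j$ shows that the effect is not confined to rare samples.

We write $\|\cdot\|$ for the Euclidean and operator norms. A *weight* is a positive diagonal matrix $W$ with entries $W_0,\dots,W_n$, and $\|M\|_W=\|WMW^{-1}\|$.

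### The network model

The measurements arise from hidden activities $Z=(Z_0,\dots,Z_n)$ as follows.

**(A1) Network.** $Z$ has density proportional to $\exp\big(\tfrac12z^TJz-\sum_kV_k(z_k)\big)$. The matrix $J$ is symmetric with zero diagonal, and each $V_k$ is smooth with $V_k''\ge1$.

**(A2) Measurement.** Given $Z$, the $X_k$ are independent, and the law of $X_k$ depends only on $Z_k$. Either $X_k=Z_k$, or the log-likelihood of each value of $X_k$ is a finite, smooth, concave function of $Z_k$. The function $\chi_k(z)=\mathbb E[X_k\mid Z_k=z]$ is smooth and 1-Lipschitz, and $\operatorname{Var}(X_k\mid Z_k)\le1$.

**(A3) Informativeness.** For some $\sigma\in(0,1]$, we have $\operatorname{Cov}(Y,Z_0)\ge\sigma$. Also $\operatorname{Cov}(X_k,Z_k\mid\omega)\ge\sigma$ for every gene $k$ and every context $\omega$ not involving $k$.

## Results

### RIT without the PCWT assumption

We begin with an elementary qualitative result. It concerns directly observed networks and does not use (A1)–(A3).

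**Theorem 1** *Let $J$ be symmetric with zero diagonal. Suppose $(X_0,\dots,X_n)$ has finite second moments and density proportional to $\exp(\frac12x^TJx)$ with respect to a product of measures on $\mathbb R$, each with at least two support points. Then gene $j$ is MDE if and only if it is joined to $Y$ by a path of nonzero correlations.*

Related facts are the covariance thresholding rule for Gaussian graphical models [10] and the faithfulness of binary and Gaussian trees [11].

### The score and its accuracy

Let $\Gamma$ be the covariance matrix of $(X_0,\dots,X_n)$ with its diagonal set to zero. Define

$$\rho_j=\inf\{W_0/W_j:\ \|\Gamma\|_W\le1\}.\tag{1}$$

Equivalently, $\rho_j^2$ is the infimum of $P_0$ over positive diagonal $P$ with $P_j=1$ and $\Gamma P\Gamma\preceq P$. This is a semidefinite program in $n$ variables. Such diagonal scalings are standard in robust control [12].

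Our main result is the following.

**Theorem 2** *For all $\sigma\in(0,1]$ and $\varepsilon\in(0,1)$ there are $\eta,c>0$, depending only on $\sigma$ and $\varepsilon$, with this property. If (A1)–(A3) hold and $\|J\|\le\eta$, then every gene $j$ satisfies*

$$c\,\rho_j^{1+\varepsilon}\ \le\ s_j\ \le\ \bar s_j\ \le\ \rho_j^{1-\varepsilon}.$$

No sparsity, sign pattern, minimum edge strength or faithfulness is assumed. Computing the score requires no knowledge of $J$, the potentials or the measurement laws.

One consequence is that a nonlinear effect in this class always has a linear counterpart of nearly the same size, possibly for a different conditioning set. Let $\pi_j$ be the largest absolute linear partial correlation of $Y$ and $X_j$ over all sets of other genes.

**Corollary 3** *Under the assumptions of Theorem 2, with suitably smaller $\eta$ and $c$,*

$$c\,\pi_j^{1+\varepsilon}\le s_j\le\bar s_j\le c^{-1}\pi_j^{1-\varepsilon}.$$

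### Scope of the model class

*Continuous data.* Let $1\le V_k''\le\beta$. Observe each gene exactly, or with additive Gaussian or logistic noise of variance at most 1. The Cramér–Rao bound gives $\operatorname{Var}(Z_k\mid Z_{-k})\ge1/\beta$, so the genes satisfy (A3) with $\sigma=1/\beta$. The matrix $J$ may be dense, with entries of order $n^{-1/2}$.

*Binary data.* Let $X\in\{\pm1\}^{n+1}$ follow an Ising law proportional to $\exp(\frac12x^TBx+a\cdot x)$. Assume that $B$ has zero diagonal, $\|B\|\le1/4$, and $|a_k|+\sum_i|B_{ki}|\le b$ for all $k$. Following the Gaussian decoupling used in [8], put $M=\frac12\mathrm{Id}+B$ and draw $Z\mid X\sim N(a+MX,M)$. The joint density is proportional to

$$\exp\big(x\cdot z-\tfrac12(z-a)^TM^{-1}(z-a)\big).$$

Thus (A2) holds with $\chi_k=\tanh$. Condition (A1) holds with $\|J\|=O(\|B\|)$, because $V_k''\ge(M^{-1})_{kk}-1\ge1$. In any context not involving $k$,

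$$\operatorname{Cov}(X_k,Z_k)=\tfrac12\operatorname{Var}X_k+\operatorname{Cov}\big(\tanh(a_k+(BX)_k),(BX)_k\big)\ge\tfrac12\operatorname{sech}^2b,$$

which is (A3).

*Composition can fail.* Couple four spins, each with external field 1, to $(Y,X_1,X_2)$ with coupling vectors

$$t(1,1,1),\quad t(1,-1,-1),\quad t(-1,1,-1),\quad t(-1,-1,1).$$

Use no other couplings or fields. The marginal law of $(Y,X_1,X_2)$ is invariant under flipping any two coordinates, so it depends only on the product $yx_1x_2$. The log odds of this product equal $8t^3(\log\cosh)'''(1)+O(t^5)$, which is nonzero for small $t>0$. Hence $Y$ is independent of each of $X_1,X_2$ but not of the pair. This noisy XOR lies outside the PCWT class, yet Theorem 2 applies to the seven spins for small $t$.

*The sizes of the correlations do not suffice.* Take Gaussian variables of unit variance, with two layers of $m$ genes between $Y$ and gene $j$, and fix a small $\gamma>0$. Let the correlations be $\gamma/\sqrt m$ from $Y$ to the first layer, $\pm\gamma/m$ between the layers, $\gamma/\sqrt m$ from the second layer to $j$, and zero otherwise.

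With all signs positive, $\rho_j\ge(\Gamma^3)_{j0}=\gamma^3$. With the signs of a Hadamard matrix, use the weight $\sqrt m$ on the second layer and on $j$, and 1 elsewhere. This gives $\rho_j\le m^{-1/2}$. By Theorem 2, the strength stays bounded away from zero in the first model and tends to zero in the second. No rule based on absolute correlations can distinguish them.

### Error control with estimated correlations

**Proposition 4** *Under the assumptions of Theorem 2, with suitably smaller $\eta$, let $\hat\Gamma$ be symmetric with $\|\hat\Gamma-\Gamma\|\le t$, where $0<t\le\eta$. Then its scores satisfy, for all $j$,*

$$\rho_j\le2(\hat\rho_j+t)^{1-\varepsilon},\qquad\hat\rho_j\le2(\rho_j+t)^{1-\varepsilon}.$$

One confidence bound for $\Gamma$ therefore gives simultaneous confidence bounds for the strengths of all genes, with no correction for the number of contexts. For sub-Gaussian data, the sample covariance achieves error $t$ with probability $1-\alpha$ from $O((n+\log(1/\alpha))/t^2)$ arrays [13]. Thresholding estimators can be substituted when the covariance is approximately sparse [14].

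## Discussion

The lower bound in Theorem 2 is the harder half. Its proof grows a set of processed genes outward from $Y$, as RIT does. In each round, Grothendieck's inequality selects genes whose measurement carries a fixed share of the remaining signal toward the target.

The signal therefore decays exponentially, and nonlinear terms could overtake it. The proof shows that they are damped faster, because a second derivative must cross the boundary of the processed set twice. This resembles the gap between one-particle and two-particle decay in Ornstein–Zernike theory [15], although here there is no lattice or positivity to rely on.

The result has three main limitations:

- The coupling threshold $\eta$ is very small. The theorem does not cover strongly correlated data such as the cancer set in [1], and we make no claim about numerical performance.
- The lower bound uses sequentially chosen contexts. We do not prove it for the average effect given one fixed set $S$.
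- Every node must be measured. Some condition of this kind is necessary: hiding the four auxiliary spins in the XOR example leaves $\Gamma=0$, although $X_1$ is MDE.

## Conclusion

For directly observed bilinear networks, correlation paths identify the MDE genes without the PCWT assumption. Under (A1)–(A3) and weak coupling, correlations also determine how strong the effect of each gene can be, up to a power close to one and uniformly in the number of genes.

## Methods

The letter $C$ denotes absolute constants. For a random vector or matrix, $\|\cdot\|_2$ is the root mean square of its Euclidean or Hilbert–Schmidt (HS) norm. Subvectors are padded with zeros, and $\circ$ is the entrywise product.

For symmetric $M$, we have $\|M\|\le\|M\|_W=\|M\|_{W^{-1}}$, and

$$\|M\|_W\le t\iff MW^2M\preceq t^2W^2\iff MW^{-2}M\preceq t^2W^{-2}.\tag{2}$$

This condition is therefore preserved by positive combinations of the matrices $W^2$, and also of the matrices $W^{-2}$. Hadamard's three-lines theorem gives

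$$\|M\|_{W^a}\le\|M\|^{1-a}\|M\|_W^a\qquad(0\le a\le1).\tag{3}$$

We also use Grothendieck's inequality [16]. For every real matrix $(m_{ki})$ and all vectors $u_k,v_i$ of length at most 1,

$$\sum m_{ki}\langle u_k,v_i\rangle\le2\max_{\zeta'_k,\zeta_i=\pm1}\sum m_{ki}\zeta'_k\zeta_i.$$

### Proof of Theorem 1

Distinct components of the graph of $J$ are independent. Genes outside the component of $Y$ are therefore neither MDE nor reachable by correlation paths.

Suppose all covariances across a partition $(A,B)$ vanish. For an independent copy $X'$ of $X$, put

$$\Lambda=(X_A-X_A')^TJ_{AB}(X_B-X_B').$$

Then $\mathbb E\Lambda=0$. Exchanging $X_B$ and $X_B'$ changes the sign of $\Lambda$ and multiplies the joint density by $e^{-\Lambda}$. Hence $0=2\mathbb E\Lambda=\mathbb E[\Lambda(1-e^{-\Lambda})]$, so $\Lambda$ vanishes on the support. Varying one coordinate in $A$ and one in $B$ gives $J_{AB}=0$. The two graphs thus have the same components.

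Now take a shortest path from $Y$ to $j$ in the graph of $J$, and condition on all genes off the path. What remains is a Markov chain. After changing the signs of variables, its couplings are positive. Each transition is then an increasing exponential tilt of a nondegenerate measure, so it maps bounded strictly increasing functions to strictly increasing functions. Consequently $\mathbb E[\tanh X_j\mid Y]$ is nonconstant under this conditioning, and $j$ is MDE. ∎

### Covariance estimates

Conditioning on a context and on some coordinates of $Z$ leaves a law of the form (A1) on the unfixed coordinates. Its interaction matrix is a principal submatrix of $J$. We call such a law a *conditional model*. Fixed coordinates have zero covariance with everything and can be ignored.

**Lemma 5** *Let $\|J\|_W\le1/2$. Let $\xi,\chi$ be smooth maps that act coordinatewise and are 1-Lipschitz in each coordinate. Let $f$ be Lipschitz and $C^1$. In every conditional model:*

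*(a) $|\operatorname{Cov}(f,g)|\le2\|W\nabla f\|_2\|W^{-1}\nabla g\|_2$ for every $C^1$ function $g$ with square-integrable gradient. In particular, $\operatorname{Var}f\le2\|\nabla f\|_2^2$ and $\|W\operatorname{Cov}(\xi(Z),f)\|\le2\|W\nabla f\|_2$.*

*(b) The off-diagonal part of $\operatorname{Cov}(\xi(Z),\chi(Z))$ has $W$-norm at most $16\|J\|_W$.*

*(c) With $\bar Z=Z-\mathbb EZ$ and $T=\operatorname{Cov}(f,\bar Z\bar Z^T)$, we have $\|WTW\|_{\rm HS}\le6\max_kW_k\,\|W\nabla f\|_2$. The maximum is over unfixed coordinates.*

*(d) If $\mathcal G$ is generated by some of the variables $Z_k,X_k$ with $k\ne i$, then*

$$\big|\operatorname{Cov}(Z_i,\chi_i(Z_i))-\mathbb E\operatorname{Cov}(Z_i,\chi_i(Z_i)\mid\mathcal G)\big|\le C\|J\|^2.$$

*Proof.* (a) This is a weighted Helffer–Sjöstrand estimate [6,7]. Let $\mathcal P_t$ be the Langevin semigroup of the model, so that [17]

$$\operatorname{Cov}(f,g)=\int_0^\infty\mathbb E[\nabla\mathcal P_tf\cdot\nabla g]\,dt.$$

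The difference $d$ of two solutions driven by the same noise satisfies $\dot d=Jd-H_td$, where $H_t$ is diagonal with entries at least 1. Thus $\|W^{-1}d\|$ decays at rate at least $1/2$, which gives

$$\|W\nabla\mathcal P_tf\|\le e^{-t/2}\mathcal P_t\|W\nabla f\|.$$

Apply Cauchy–Schwarz and integrate. For the special cases, take $W=\mathrm{Id}$, or take $g=u\cdot W\xi(Z)$ with $\|u\|=1$.

(b) Split the coordinates into $A$ and $B$. For $u$ supported on $A$, put $G(Z_B)=\mathbb E[u\cdot\chi(Z)\mid Z_B]$. Then

$$\nabla G=J_{BA}\operatorname{Cov}(Z_A,\chi(Z_A)\mid Z_B)\,u.\tag{4}$$

By (a), $\|W\nabla G\|\le2\|J\|_W\|Wu\|$. Applying (a) again to $\operatorname{Cov}(\xi(Z_B),G)$ bounds the $W$-norm of the $(B,A)$ block by $4\|J\|_W$. Under a uniformly random split, each off-diagonal entry lies in this block with probability $1/4$. Average over splits.

(c) For symmetric $M$, apply (a) to $g=\bar Z^TWMW\bar Z$. Since $\operatorname{Cov}Z\preceq2\,\mathrm{Id}$,

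$$\|W^{-1}\nabla g\|_2=2\|MW\bar Z\|_2\le2\sqrt2\max_kW_k\,\|M\|_{\rm HS}.$$

(d) The difference is the covariance of $\mathbb E[Z_i\mid\mathcal G]$ and $\mathbb E[\chi_i(Z_i)\mid\mathcal G]$. Their variances can only increase if $\mathcal G$ is replaced by $Z_{-i}$. By (a), the resulting conditional means are 2-Lipschitz functions of $(JZ)_i$. By (a) again, their variances are at most $C\|J\|^2$. ∎

By (A2), $\Gamma$ is the off-diagonal part of $\operatorname{Cov}\chi(Z)$, where $\chi$ now denotes the mean functions in (A2). Hence

$$\|\Gamma\|_W\le16\|J\|_W\qquad\text{if }\|J\|_W\le1/2.\tag{5}$$

**Lemma 6** *Let $D$ be diagonal with $D_k=\operatorname{Cov}(X_k,Z_k)\in[\sigma,2]$. If $\|J\|_W\le1/2$, then $\|\Gamma-DJD\|_W\le C\|J\|_W^2$.*

*Proof.* Consider the conditional covariance matrix in (4). Its off-diagonal part is bounded by Lemma 5(b).

To treat its diagonal, write $\tau_i=\operatorname{Cov}(Z_i,\chi_i(Z_i)\mid Z_{-i})$. By Lemma 5(c), this is a $C$-Lipschitz function of $(JZ)_i$, so $\operatorname{Var}\tau_i\le C\|J\|^2$. By Lemma 5(d), the $i$th diagonal entry is within $C\|J\|^2$ of $\mathbb E[\tau_i\mid Z_B]$, and $D_i$ is within $C\|J\|^2$ of $\mathbb E\tau_i$. The entry therefore differs from $D_i$ by at most $C\|J\|$ in root mean square.

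It follows that $G=(J_{BA}Du)\cdot Z_B+G_1$, with $\|W\nabla G_1\|_2\le C\|J\|_W^2\|Wu\|$. Since $\Gamma_{BA}u=\operatorname{Cov}(\chi(Z_B),G)$, Lemma 5(a,b) gives

$$\|W(\Gamma_{BA}-DJ_{BA}D)u\|\le C\|J\|_W^2\|Wu\|.$$

Average over splits as before. ∎

### The upper bound in Theorem 2

Let $\|\Gamma\|_W\le1$, and put $t(a)=\|J\|_{W^a}$ for $0\le a\le1-\varepsilon$. By (3) and (5), $\|\Gamma\|_{W^a}\le(16\eta)^\varepsilon$. Whenever $t(a)\le1/2$, Lemma 6 gives

$$\sigma^2t(a)\le(16\eta)^\varepsilon+Ct(a)^2.$$

For small $\eta$, this excludes the value $t_0=\min\{1/3,\sigma^2/(2C)\}$, and also $t(0)\le\eta<t_0$. By continuity, $U=W^{1-\varepsilon}$ satisfies $\|J\|_U\le1/3$.

Fix any context not involving $j$, and put $G(Z_j)=\mathbb E[Y\mid Z_j,\omega]$. Formula (4) and Lemma 5(a) give $U_j|G'|\le\frac23U_0$. Since $X_j$ is independent of $Y$ given $Z_j$ and $\omega$,

$$\Delta_j(\omega)\le\operatorname{Var}(G\mid\omega)^{1/2}\le\tfrac{2\sqrt2}3\,U_0/U_j\le(W_0/W_j)^{1-\varepsilon}.$$

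Take the infimum over $W$. ∎

### A seminorm for signals

Fix the target gene $j$. We choose constants in the following order:

1. $\lambda$ is a sufficiently small absolute multiple of $\sigma^2$.
2. $\theta$ is a sufficiently small absolute multiple of $\sigma^2\lambda$.
3. $\delta=c_1\sigma^2\theta$, with the absolute constant $c_1$ found in Lemma 9.
4. $w=\max\{\theta^{-2},\delta^{-1/\varepsilon}\}$.
5. $\eta\le\theta^4/(2w)$.

From now on $A$ denotes the matrix $J/\theta$, so $\|A\|\le1/2$.

For a matrix $\psi$ with $n+1$ rows, let $|\psi|$ be the vector of its row lengths. A *cascade* from $y\in\mathbb R^{n+1}$ is a sequence of such matrices satisfying, coordinatewise,

$$|\psi_1|\le|y|,\qquad|\psi_{t+1}|\le|A\psi_t|.$$

Its *yield* is $(\sum_t|\psi_t|_j^2)^{1/2}$. Let $N(y)$ be the supremum of the yields. It is increasing in $|y|$, and summing a geometric series gives

$$|y_j|\le N(y)\le|y_j|+2\|A\|\|y\|.\tag{6}$$

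Call a weight $W$ *admissible* if $\|J\|_W\le2\theta$ and $N(x)\le\|Wx\|$ for all $x$. By (6), every admissible weight has $W_j\ge1$.

**Lemma 7**

*(a) $N$ is a seminorm.*

*(b) $N(y)\le|y_j|+(2/\theta)\max_{\zeta\in\{\pm1\}^{n+1}}N(J(\zeta\circ y))$.*

*(c) The matrices $W^{-2}$ with $W$ admissible form a convex set.*

*(d) If $\nu>0$ and $N(y)\le\nu$, some admissible $W$ has $\|Wy\|<2\nu$.*

Part (b) is a form of Krivine's lattice version of Grothendieck's inequality [16]. The geometric sum in the proof of (d) follows Rubio de Francia's device [18].

*Proof.* (a) Fix a cascade from $y$. Row $i$ of $\psi_1$ equals $y_iv_i$ with $\|v_i\|\le1$. Each row of $\psi_{t+1}$ is the image of the corresponding row of $A\psi_t$ under a linear contraction.

Keep these vectors and contractions fixed, and replace $y$ by $x$. This produces a cascade from $x$ that is linear in $x$. Pair its sequence of $j$th rows with the normalized original sequence. We obtain a vector $g$ such that $g\cdot y$ is the original yield and $|g\cdot x|\le N(x)$ for all $x$. Thus $N$ is a supremum of absolute values of linear functionals.

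(b) The yield is at most $|y_j|$ plus the yield of $(\psi_2,\psi_3,\dots)$, which is a cascade from $|A\psi_1|$. Let $g$ be the vector from (a) for the latter cascade. For suitable unit vectors $u_k$, its yield equals

$$g\cdot|A\psi_1|=\sum_{k,i}g_kA_{ki}y_i\langle u_k,v_i\rangle.$$

By Grothendieck's inequality, for some signs $\zeta',\zeta$ this is at most

$$2g\cdot(\zeta'\circ A(\zeta\circ y))\le2N(A(\zeta\circ y)).$$

(c) Let $W^{-2}=\sum_ta_tW_{(t)}^{-2}$ be a convex combination. The bound on $\|J\|_W$ follows from (2). Since $x=\sum_ta_tW_{(t)}^{-2}W^2x$,

$$N(x)\le\sum_ta_t\|W_{(t)}^{-1}W^2x\|\le\Big(\sum_ta_t\|W_{(t)}^{-1}W^2x\|^2\Big)^{1/2}=\|Wx\|.\tag{7}$$

(d) For a horizon $H$, maximize $\sum_{t\le H}(R_t)_{jj}+4\operatorname{tr}(AR_HA)$ over positive semidefinite matrices subject to

$$\operatorname{diag}R_1\le y\circ y,\qquad\operatorname{diag}R_{t+1}\le\operatorname{diag}(AR_tA).$$

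Writing $R_t=\psi_t\psi_t^T$ shows that the value is at most $N(y)^2+4^{1-H}\|y\|^2$. The dual program minimizes $y^TP_1y$ over nonnegative diagonal matrices subject to

$$P_t\succeq e_je_j^T+AP_{t+1}A,\qquad P_{H+1}=4\,\mathrm{Id}.\tag{8}$$

The dual is strictly feasible, so the two values agree. For large $H$, we can therefore choose positive definite $P_t$ with $y^TP_1y<2\nu^2$. Setting $P_t=4\,\mathrm{Id}$ for all $t>H$ extends (8) to all $t$.

Telescoping (8) along a cascade gives $N(x)^2\le x^TP_tx$ for every $t$ and $x$. Inequality (8) also gives $\|P_{t+1}^{1/2}AP_t^{-1/2}\|\le1$, that is, $AP_t^{-1}A\preceq P_{t+1}^{-1}$.

Put $W^{-2}=\sum_{t\ge1}2^{-t}P_t^{-1}$. Then $AW^{-2}A\preceq2W^{-2}$, so $W$ is admissible by (2) and (7). Finally, $W^2\preceq2P_1$ gives $\|Wy\|<2\nu$. ∎

### One round of the strategy

A *stage* consists of:

- a set $K$ of unprocessed genes containing $j$;
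- a context $\omega$ involving no gene of $K$;
- a level $L>0$;
- an admissible weight $W$, with $W_k\ge L$ on $K$ and $W_k\le3L$ off $K$.

Within a stage, all expectations are conditional on $\omega$. Define

$$f(z_K)=\mathbb E[Y\mid Z_K=z_K],\qquad y=\mathbb E\nabla f,\qquad\nu=N(y),\qquad h=\|W(\nabla^2f)W\|_2/L.$$

Thus $y$ is the linear part of the signal, and $h$ measures its nonlinearity. The function $f$ is an expectation under an exponential tilt, so it is smooth. By Lemma 5(a,c), its first and second derivatives are bounded.

The stage is *good* if

$$\nu>0,\qquad h\le\lambda\nu,\qquad L\|y\|\le\nu/\theta^2.\tag{9}$$

At a good stage, use Lemma 7(d) to choose an admissible $W_*$ with $\|W_*y\|<2\nu$. Put $U^{-2}=(W^{-2}+W_*^{-2})/2$. Then $U$ is admissible, $U\le\sqrt2W$, and $\|Uy\|\le3\nu$.

Apply the variance bound of Lemma 5(a) to each $\partial_kf$. Since $W\ge L$ on $K$, we get

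$$\|U(\nabla f-y)\|_2\le2h,\qquad\|U\nabla f\|_2\le5\nu.\tag{10}$$

For $i\in K$, put $r_i=\operatorname{Var}\mathbb E[Z_i\mid X_i]$. Since $\operatorname{Var}X_i\le3$, assumption (A3) and Cauchy–Schwarz give $\sigma^2/3\le r_i\le2$.

**Lemma 8** *At a good stage, let $K'\subseteq K$ and $I\subseteq K\setminus K'$, and put*

$$q(I)=\mathbb E\operatorname{Cov}(Z,f\mid Z_{K'})-\mathbb E\operatorname{Cov}(Z,f\mid Z_{K'},X_I).$$

*Then $\|U(q(I)-r\circ y_I)\|\le C\lambda\nu$.*

*Proof.* Write $f=y\cdot Z+f_1$. By Lemma 5(a) and (10), the contribution of $f_1$ has weighted norm at most $8h$.

For the linear term, the off-diagonal parts of the two conditional covariance matrices of $Z$ contribute at most $C\theta\nu$, by Lemma 5(b). The diagonal parts multiply $y_i$ by

$$\mathbb E\operatorname{Var}(Z_i\mid Z_{K'})-\mathbb E\operatorname{Var}(Z_i\mid Z_{K'},X_I).$$

This is zero for $i\in K'$. For other $i\in K$, Lemma 5(d) puts the first term within $C\eta^2$ of $\operatorname{Var}Z_i$. The same holds for the second term if $i\notin I$. If $i\in I$, apply Lemma 5(d) conditionally on $X_i$, which puts the second term within $C\eta^2$ of $\mathbb E\operatorname{Var}(Z_i\mid X_i)$.

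The multiplier is therefore $r_i\mathbf 1_{i\in I}+O(\eta^2)$. Now use $\eta^2\le\theta\le\lambda$ and $h\le\lambda\nu$. ∎

**Lemma 9** *From a good stage with $wL<1$, one can read a set of genes other than $j$ and obtain a random stage of level $L'=wL$ such that*

$$\mathbb E\big[\nu'\,\mathbf 1_{\{\text{the new stage is good}\}}\big]\ge\delta\nu.$$

*Proof.* Put $K'=\{k\in K:U_k\ge L'\}$ and $F=K\setminus K'$. Let $Q$ be the complement of $K'$ in $\{0,\dots,n\}$. Then $j\in K'$, because $U_j\ge1$. Also $U\le L'$ on $Q$, because $w\ge3\sqrt2$. For each $I\subseteq F$, reading $X_I$ therefore gives a stage with set $K'$, level $L'$ and weight $U$.

Primes denote the quantities of this stage. Write $\mathbb E_*$ and $\operatorname{Cov}_*$ for conditioning on $(X_I,Z_{K'})$. Since $X_I$ is independent of $Y$ given $Z_K$, we have $f'=\mathbb E_*f$. The conditional law depends on $z_{K'}$ only through the tilt $\exp(z_{K'}^TJ_{K'Q}Z_Q)$. Differentiating gives

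$$\nabla f'=\mathbb E_*\nabla_{K'}f+J_{K'Q}\operatorname{Cov}_*(Z_Q,f),\tag{11}$$

$$\nabla^2f'=\mathbb E_*\nabla^2_{K'}f+B+B^T+J_{K'Q}TJ_{QK'},\tag{12}$$

where $B=J_{K'Q}\operatorname{Cov}_*(Z_Q,\nabla_{K'}f)$ and $T$ is the matrix of Lemma 5(c) under this conditioning.

*The error terms.* By (10), (11) and Lemma 5(a),

$$\mathbb E\,L'\|y'\|\le\mathbb E\|Uy'\|\le C\nu.\tag{13}$$

Multiply (12) by $U$ on both sides and take root mean squares over $(X_I,Z_{K'})$. By Lemma 5(a), applied to each $\partial_kf$, the first three terms contribute at most $C\|U(\nabla^2f)U\|_2\le ChL$. By Lemma 5(c), the last term contributes at most $(2\theta)^2\cdot6L'\cdot5\nu$. Dividing by $L'$ gives

$$\mathbb Eh'\le C(h/w+\theta^2\nu)\le C\theta^2\nu.\tag{14}$$

These bounds hold for every $I\subseteq F$.

*The signal.* Let $\bar y(I)=\mathbb Ey'$ and $\Psi=\max_{I\subseteq F}N(\bar y(I))$. Averaging (11) with $I=\emptyset$, and using $N(x)\le\|Ux\|$, gives

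$$N(y_{K'})\le\Psi+C\theta\nu.\tag{15}$$

Equation (11) also gives $\bar y(\emptyset)-\bar y(I)=(Jq(I))_{K'}$. By Lemma 8 and $\|J\|_U\le2\theta$,

$$N\big((J(r\circ y_I))_{K'}\big)\le2\Psi+C\theta\lambda\nu.$$

On $Q$ we have $U\le L'$, so (9) gives

$$N\big((J(r\circ y_I))_Q\big)\le2L'\eta\|y\|\le2w\eta\nu/\theta^2\le\theta^2\nu.$$

Every sign vector on $F$ is a difference of two indicator vectors. Apply Lemma 7(b) to $r\circ y_F$, whose $j$th coordinate is zero. We obtain

$$\tfrac13\sigma^2N(y_F)\le N(r\circ y_F)\le8\Psi/\theta+C\lambda\nu.\tag{16}$$

Since $\nu\le N(y_{K'})+N(y_F)$, equations (15) and (16) give

$$\nu\le C\sigma^{-2}(\Psi/\theta+\lambda\nu).$$

By the choice of $\lambda$, the second term can be absorbed on the left. Hence $\Psi\ge2c_1\sigma^2\theta\nu=2\delta\nu$ for an absolute constant $c_1>0$.

Choose $I$ attaining $\Psi$. Convexity of $N$ gives $\mathbb E\nu'\ge2\delta\nu$. If the new stage is not good, then

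$$\nu'\le h'/\lambda+\theta^2L'\|y'\|.$$

By (13) and (14), the right side has expectation at most $C\theta^2\nu/\lambda$. By the choice of $\theta$, this is at most $\delta\nu$. Subtracting proves the lemma. ∎

### The lower bound in Theorem 2

Put $\nu_*=N(e_0)$. By (5), every admissible weight is feasible in (1). Lemma 7(d) therefore gives $\rho_j\le2\nu_*$, and we may assume $\nu_*>0$. By (6), $\nu_*<1$. With $v=Je_0$, the definition of a cascade gives $N(v)=\theta\nu_*$.

*The first stage.* Take the empty context, $K=\{1,\dots,n\}$ and $L=\nu_*$. Choose an admissible weight with $W_0<2\nu_*$, and replace $W^2$ by $W^2+\nu_*^2\mathrm{Id}$. By (2), it remains admissible. It also satisfies $W\ge L$ and $W_0\le3L$.

Here $f(z)=\varphi(v\cdot z)$ for a function $\varphi$ with $|\varphi''|\le C$, by Lemma 5(c). Moreover $y=av$, where Lemma 5(d) gives

$$a=\mathbb E\operatorname{Cov}(Y,Z_0\mid Z_K)\ge\sigma/2.$$

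Therefore

$$\nu=a\theta\nu_*,\qquad h\le C\|Wv\|^2/L\le C\theta^2\nu_*\le\lambda\nu,\qquad L\|y\|\le\eta\nu/\theta.$$

The first stage is good.

*Iteration.* Apply Lemma 9 until the stage is not good or its level is at least $1/w$. Reaching that level takes a fixed number $m$ of rounds, with $w^m\le1/\nu_*$. Thus $\delta^m\ge\nu_*^\varepsilon$, and

$$\mathbb E\big[\nu_{\rm final}\,\mathbf 1_{\{\text{all stages are good}\}}\big]\ge\tfrac12\sigma\theta\,\nu_*^{1+\varepsilon}.\tag{17}$$

The choices can be made measurably, by taking $W_*$ from a fixed countable dense set of admissible weights. They therefore define a strategy.

*The last stage.* At a good stage with $L\ge1/w$, equations (6) and (9) give

$$\nu\le|y_j|+2\eta w\nu/\theta^3,$$

so $|y_j|\ge\nu/2$. Apply Lemma 8 with $K'=\emptyset$ and $I=\{j\}$. Since $U_j\ge1$,

$$|q(\{j\})_j|\ge\sigma^2\nu/6-C\lambda\nu\ge\sigma^2\nu/12.$$

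By the law of total covariance,

$$q(\{j\})_j=\operatorname{Cov}\big(\mathbb E[Z_j\mid X_j],\mathbb E[Y\mid X_j]\big),$$

whose absolute value is at most $\sqrt2\,\Delta_j(\omega)$. Hence $\Delta_j(\omega)\ge\sigma^2\nu/17$. Together with (17) and $\rho_j\le2\nu_*$, this gives $s_j\ge c\rho_j^{1+\varepsilon}$. ∎

### Proof of Corollary 3

The matrix $\Sigma=\operatorname{Cov}X$ has diagonal entries in $[\sigma^2/2,3]$ and off-diagonal norm at most $16\eta$. Take a Gaussian vector with covariance $\Sigma$, and rescale its coordinates so that its precision matrix has unit diagonal. Observed exactly, it satisfies (A1)–(A3) with informativeness 1 and interaction norm $O_\sigma(\eta)$.

Its conditional variances lie in $[1,2]$, and its partial correlations are those of $X$. Both of its strengths therefore lie in $[\pi_j,\sqrt2\pi_j]$.

Its off-diagonal covariance is $\Gamma$ multiplied on both sides by a diagonal matrix, bounded above and below in terms of $\sigma$. For small $\eta$, inequality (3) shows that its score $\tilde\rho_j$ satisfies $\tilde\rho_j\le\rho_j^{1-\varepsilon'}$ and $\rho_j\le\tilde\rho_j^{1-\varepsilon'}$. Apply Theorem 2 to both models, with $\varepsilon'$ sufficiently small in terms of $\varepsilon$. ∎

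### Proof of Proposition 4

Let $(M,M')$ be $(\Gamma,\hat\Gamma)$ in either order, so both matrices have norm at most $17\eta$. Suppose $\|M\|_W\le1$ and $W_j=1$, and put

$$U^2=(W^{-2}+\mathrm{Id})^{-1}+t^2\mathrm{Id}.$$

By (2), $\|M\|_U\le1$. All entries of $U$ lie in $[t,\sqrt2]$, so $\|M'\|_U\le1+\sqrt2$. By (3), for small $\eta$,

$$\|M'\|_{U^{1-\varepsilon}}\le3(17\eta)^\varepsilon\le1.$$

Finally, $U_0/U_j\le\sqrt2(W_0+t)$. Take the infimum over $W$. ∎
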